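# The approximation threshold of the periodic temporal rural postman problem: track inspection under a repeating timetable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Rural Postman Problem with Temporal Unavailability (RPP-TU), agents must traverse prescribed arcs of a directed network while avoiding the intervals reserved for trains. We determine how well it can be approximated when the timetable repeats with period $P$. For a fixed period and fleet size, we give a deterministic polynomial-time algorithm with ratio $\ln P+O(\ln^{2/3}P)$, whatever the size of the network. We also show that ratio $(1-\varepsilon)\ln P$ is NP-hard for every sufficiently large fixed $P$. The approximation threshold is therefore $(1+o(1))\ln P$.

When the period is part of the input, a plan of cost $O(\log^2P)(\mathrm{OPT}+P)$ can be found in polynomial time. The exponent 2 is optimal unless NP has randomized quasi-polynomial algorithms. All four results also hold for exploring a periodic temporal graph and returning to the start.

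## I. Introduction

Inspection wagons that share a railway with regular traffic may use a track section only between trains. Buriuly et al. [1], [2] model this as the RPP-TU. Their motivating case is periodic: the Mumbai timetable studied in [1] repeats every 74 minutes. They develop a Benders decomposition, a polyhedral study and a branch-and-cut algorithm. Related work includes the railway matheuristic of [3] and the exact road-network algorithm of [4]. These methods leave open what quality of plan can be guaranteed in polynomial time.

Without periodicity the outlook is poor. Fastest exploration of an $n$-vertex temporal graph is hard to approximate [5], within $n^{1-\varepsilon}$ even if the graph is connected at every time [6]. Aaron, Krizanc and Meyerson [7] consider unit-time edges that reappear at least every $\Delta$ steps, and walks that need not return. They give a $2\Delta$-approximation and show that every ratio below $\Delta$ is NP-hard. For periodic edges they give exact algorithms on spiders with fixed period and on trees with period 2.

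Two bounds for general periodic networks follow from known results. Ignoring the timetable and using a constant-factor algorithm for the Asymmetric Travelling Salesman Problem (ATSP) [8] loses a factor $O(P)$. The recent Group ATSP algorithm of Belgi and Nutov [9], which improves the quasi-polynomial method of Chekuri and Pál [10], gives cost $O(\log^2 n)(\mathrm{OPT}+P)$ for $n$ service arcs. To our knowledge, no ratio was known that is both independent of the network and sublinear in $P$, even for one agent.

An agent serves at most $P$ arcs per period, which suggests a comparison with covering by sets of size $P$ [11]. The difficulty is that the chosen route fragments must be balanced, since returning to the start of a fragment can cost far more than the fragment itself. Choosing whole cycles of a fractional solution preserves balance, but a cycle may serve the same arcs many times. We resolve this conflict without losing even a constant factor.

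The contributions are as follows.

- A rounding algorithm with ratio $\ln P+O(\ln^{2/3}P)$ for a fixed period and fleet (Theorem 1). The period may be measured in units of the shortest service time.
- An $O(\log^2P)$ guarantee, relative to $\mathrm{OPT}+P$, in time polynomial in the period (Theorem 2).
- Lower bounds showing that the leading constant of the first guarantee and the exponent of the second are optimal (Theorems 3 and 4).

Section II gives definitions and the results we use. Section III introduces the relaxation, and Section IV presents the algorithms. Section V proves the lower bounds, and Section VI concludes. Four lemmas are proved in the Appendix.

## II. Preliminaries and Terminologies

**Definition 1 (Periodic RPP-TU).** An instance has a directed multigraph $G=(V,A)$ with positive integer running times $W_a$, a depot, $K$ agents, and a set $A_*$ of $n$ service arcs. Each arc has unavailability intervals with integer endpoints, repeating with integer period $P$. An agent may enter arc $a$ at time $t$ if $t\le t_1-W_a$ or $t\ge t_2$ for every such interval $(t_1,t_2)$. Waiting at vertices is allowed.

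A *plan* gives each agent a timed tour that starts at the depot at time 0 and ends there. Each service arc must be traversed at least once. The cost is $\theta F+T$, where the *fuel* $F$ is the total running time and $T$ is the latest finishing time. The choice $\theta=1$ is the objective of [1], and $\theta=0$ gives completion time. All results hold for both.

We assume that a plan exists and write OPT for the least cost. The algorithms assume $K\le n$, since further agents are useless. Rounding departure times down preserves feasibility, so all times are integers. The period is written in unary. Put
$$\kappa=\max\Big\{2,\ \Big\lceil P\big/\min_{a\in A_*}W_a\Big\rceil\Big\}.$$
Thus $\kappa\le P$ when $P\ge2$.

**Definition 2 (Terminals).** Replace each service arc $(u,v)$ by an arc $(u,q)$ with the same data and an always available arc $(q,v)$ of running time zero. The new vertex $q$ is a *terminal*, and a plan must visit all terminals.

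The algorithms use only that every arc entering a terminal takes time at least $P/\kappa$. They therefore also apply to *closed temporal exploration*, where edges are undirected, running times equal 1 and every vertex is a terminal.

**Definition 3 (Phase graph, round).** The *phase graph* has nodes $(v,t)$, with $v$ a vertex and $t\in\mathbb Z_P$. It has an arc for each unit of waiting and for each permitted departure. A *walk* is a walk in this graph, and its cost is
$$\theta\cdot\text{fuel}+\text{duration}/K .$$
A *round* is a closed walk, possibly of length zero.

Put $\omega=P/K$. A walk ending at a vertex can be joined to a walk starting at that vertex at extra cost at most $\omega$. Also,
$$\text{a walk of cost $c$ visits at most $1+\kappa c/\omega$ terminals.}\tag{1}$$

For a sequence $\sigma$ of terminals, let $\ell(\sigma)$ be the least cost of a walk that starts at the first, visits them in order and ends at the last. The starting phase is free. This value is found by a shortest-path computation. If $\sigma$ is cut into consecutive pieces that share their endpoints, the values of the pieces sum to at most $\ell(\sigma)$.

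We use three known results.

**Fact A** [8]. ATSP with the triangle inequality has a deterministic polynomial-time constant-factor approximation.

**Fact B** [9, Theorem 3(i)]. Consider a digraph with nonnegative lengths, two endpoints, a length budget, a monotone submodular reward on vertex sets, and an integer $s\ge2$. If some walk between the endpoints meets the budget, a deterministic polynomial-time algorithm finds one. Its reward is at least a $1/O(\log s)$ fraction of the reward of any set of at most $s$ vertices on any such walk.

**Fact C** [12, Lemma 2.3.1 and the preceding construction]. There is $c_0>0$ such that the following holds for each fixed $k\ge2$ and every sufficiently large even $r$. A SAT instance of size $n_0$ can be transformed in time $n_0^{O(r)}$ into a regular $k$-partite $k$-uniform hypergraph, with $Q$ vertices per part and degree at most $R=4^r$. Each vertex has $R$ labels. For each edge $e$ and $x\in e$, a map $\pi_{e,x}$ sends labels to one of $2^r$ *values*.

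- YES case: some labelling makes all $k$ values agree on every edge.
- NO case: under every labelling, at most a fraction $k^22^{-c_0r}$ of the edges have two agreeing values.

Here label sets are padded by duplication. Taking disjoint copies lets us assume that $Q$ is large.

## III. The Periodic Rural Postman Problem

### A. Plans and rounds

Write $B^*=\mathrm{OPT}+P$. The first lemma reduces planning to covering the terminals by rounds. Its last step is tour splitting, as in [13].

**Lemma 1.**

(a) Some round of cost at most $B^*$ visits all terminals. In particular, $n\omega\le2\kappa B^*$.

(b) From $p$ rounds of total cost $C$ that together visit all terminals, one can compute in polynomial time a plan of cost at most $C+O(p\omega)+O(1+\theta K)B^*$.

*Proof.* (a) Pad each optimal tour by waiting until a multiple of $P$, and concatenate the tours. The fuel is $F$ and the duration is at most $K(T+P)$. The second claim follows from (1) and $\omega\le B^*$.

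(b) Discard rounds without terminals, and pick a terminal on each remaining round. The distances $\ell(u,v)+\omega$ satisfy the triangle inequality. By (a), the picked terminals have a tour of length at most $B^*+p\omega$. Apply Fact A and splice in each round at extra cost at most $2\omega$. This gives a single round of cost $C'\le C+O(B^*+p\omega)$.

Divide its duration into $K$ equal intervals. Agent $i$ follows the part between the first and last terminal visits in interval $i$, and stays at the depot if there are none.

Every terminal has a walk from the depot and a walk to the depot, each with $\theta\cdot\text{fuel}+\text{duration}\le\mathrm{OPT}$. Such walks are found by shortest paths. The agent uses them to reach and leave its part, waiting less than $P$ before each of its three stages. The plan costs at most $C'+3P+2(1+\theta K)\mathrm{OPT}$. ∎

### B. The leg formulation

Set $\lambda=\lceil\ln\kappa\rceil$ and $L=\lambda\omega$.

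A *leg* is a sequence of terminals $\sigma=(q_1,\dots,q_j,q_{j+1})$, with $j\ge1$, in which $q_1,\dots,q_j$ are distinct and $\ell(q_1,\dots,q_j)\le L$. Its consecutive pairs are *hops*. The last hop is its *link*, which may be arbitrarily expensive. A sequence *serves* the tails of its hops, so this leg serves $q_1,\dots,q_j$.

By (1), there are $n^{O(\kappa\log\kappa)}$ legs. Consider the linear program
$$
\begin{aligned}
\min\ &B\\
\text{s.t. }&\sum_{\sigma\text{ starts at }q}x_\sigma=\sum_{\sigma\text{ ends at }q}x_\sigma &&\text{for every terminal }q,\\
&\sum_{\sigma\text{ serves }q}x_\sigma=1 &&\text{for every terminal }q,\\
&\sum_\sigma\ell(\sigma)x_\sigma\le B,\qquad L\sum_\sigma x_\sigma\le2B,\qquad x\ge0 .
\end{aligned}\tag{LP}
$$

**Lemma 2.** If $B^*\ge L$, the value of (LP) is at most $B^*$.

*Proof.* On the round of Lemma 1(a), designate one visit to each terminal. List these visits in order as $q_1,\dots,q_n$, and put $q_{n+1}=q_1$.

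Start with $i=1$. Take the largest $j\le n$ such that $q_j$ is reached from $q_i$ within cost $L$ along the round. Form the leg $(q_i,\dots,q_{j+1})$ and continue from $q_{j+1}$. Every leg except possibly the last uses a part of the round of cost more than $L$. There are thus at most $B^*/L+1\le2B^*/L$ legs. Give each of them value 1. ∎

## IV. Proposed Algorithms

### A. Uncrossing, junctions and balancing

We first remove most repeated service from a cycle of legs, using few cuts. A *piece* is a consecutive part of a leg with at least one hop. A closed sequence of pieces is *simple* if it serves no terminal twice. It is a *shuttle* if it consists of exactly two pieces, neither containing a link.

**Lemma 3 (Uncrossing).** A closed sequence of $N$ legs can be cut, in polynomial time, into at most $9N$ pieces that can be rearranged into simple closed sequences and shuttles. This holds even without the bound $L$ in the definition of a leg.

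Joining the pieces turns each closed sequence into a round. These rounds have total cost at most $\sum\ell(\sigma)+9N\omega$, where the sum is over the $N$ legs. With the bound $L$ in force, each shuttle costs at most $2L+2\omega\le4L$.

A shuttle may serve the same terminals on the way out and on the way back. Selecting whole shuttles would therefore lose a factor 2. To select the two halves independently, we trim them so that they end in a small common set of *junctions*.

Given a set $J$ and a list of distinct terminals, call an entry *exposed* if neither it nor any earlier entry belongs to $J$.

**Lemma 4 (Junctions).** Let lists with nonnegative weights of total $\mu$ be given, and let $\eta>0$. One can compute in polynomial time a set $J$ with $|J|\le32\mu/\eta$ such that each terminal is exposed in lists of total weight at most $\eta$.

If the lists are read as voters' rankings, this is a form of the approximately stable committee theorem of Jiang, Munagala and Wang [14]. The Appendix gives a deterministic proof following their iterated rounding.

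Independent selection destroys flow balance. When there are few junctions, balance is cheap to restore.

**Lemma 5 (Balancing).** Let $z$ be a circulation with $0<z_e\le1$ on a directed multigraph with vertex set $J$. Let $\xi_e\in\{0,1\}$ be independent with means $z_e$. There is a polynomial-time computable linear function $f=f(\xi)$, with entries of either sign, such that $\xi+f$ is balanced at every vertex and
$$\mathbb E\sum_e f_e^2/z_e\le|J| .$$
For each outcome, one can compute an integer vector $f'$ with $\xi+f'$ balanced and $\|f'\|_1\le\min\{\|f\|_1,\|\xi\|_1\}$.

### B. Steps of the algorithm

Put $\eta=1/(2\lceil\lambda^{1/3}\rceil)$ and $\tau=\lambda/(1-\eta)$. Then $\tau\le\lambda+\lambda^{2/3}$.

**S1.** If $n\le1+\kappa\lambda$, find by enumeration an ordering of all terminals that minimizes $\ell$. Close it by a cheapest return walk, obtaining a round of cost $O(B^*)$. Apply Lemma 1(b) and stop. Otherwise (1) gives $B^*\ge L$.

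**S2.** Solve (LP) and put $\nu=\sum_\sigma x_\sigma$. Then $\nu\le n$ and $\nu L\le2B^*$. Decompose $x$ into weighted cycles of legs and apply Lemma 3 to each. The resulting rounds inherit the weights.

**S3.** Apply Lemma 4 to all shuttle pieces and their reversals, each with the weight of its shuttle. The *core* of a piece that meets $J$ is the part from its first junction to its last.

**S4.** Discard shuttles without a core. Cut every other shuttle, viewed as a round, at the ends of its cores. This gives at most four walks between junctions, possibly of length zero, with the cores among them. Make these walks the arcs of a multigraph $H$ on $J$, each with the weight of its shuttle.

The weights on $H$ form a circulation. Each arc costs at most $4L$. It also has a *reverse* walk of cost at most $4L$, namely the rest of its shuttle.

**S5.** Call the simple rounds and the arcs of $H$ *items*. Multiply their weights by $\tau$, and split any item of weight above 1 into equal copies of weight at most 1. Select each item independently, with probability equal to its weight. Let $z$ be the vector of these weights on $H$.

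**S6.** Compute $f'$ by Lemma 5. Add $f'_e$ copies of arc $e$ if $f'_e>0$, and $|f'_e|$ copies of its reverse if $f'_e<0$. The selected and added arcs form a balanced multigraph. Join an Euler tour of each component into a round.

**S7.** Add a round of length zero at each unvisited terminal. Apply Lemma 1(b) to all rounds obtained.

### C. The main result

**Theorem 1.** A deterministic algorithm with running time $n^{O(\kappa\log\kappa)}$ times a polynomial in the input size finds a plan of cost at most
$$\big(\ln\kappa+O(\ln^{2/3}\kappa+\theta K)\big)(\mathrm{OPT}+P).$$
For fixed $\kappa$ and $K$, the same bound with $\mathrm{OPT}$ in place of $\mathrm{OPT}+P$ is achieved in polynomial time.

*Proof.* Assume that the algorithm does not stop in S1.

*Coverage.* Fix a terminal $q$. After S2, let $a_q$ be the weight of the simple rounds serving $q$, and $b_q$ the weight of the shuttle pieces serving $q$. Each of these serves $q$ once, and uncrossing preserves hops. Hence $a_q+b_q=1$.

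If $q$ lies on a piece but not in its core, it is exposed in that piece or in its reversal. So the cores containing $q$ have weight at least $b_q-\eta$. Call $q$ *missed* if S5 selects none of these cores or simple rounds. By independence,
$$\Pr[q\text{ is missed}]\le e^{-\tau(1-\eta)}\le1/\kappa .\tag{2}$$

*Cost.* The pieces in S2 have total weight at most $9\nu$, so $|J|=O(\nu/\eta)$. Before scaling, the items have total weight $O(\nu)$ and weighted cost at most $B^*+9\nu\omega$.

Let $C$ be the cost of the selected items, $N_1$ their number, and $N_0$ the number of missed terminals. Joining in S6 costs at most $\omega$ per arc. At most $N_0+N_1+\|f'\|_1$ rounds reach Lemma 1(b). Moreover,
$$\|f'\|_1\le\|f\|_1\le\eta\|z\|_1+\eta^{-1}\sum_ef_e^2/z_e .$$
The cost of the plan is therefore at most
$$C+O(\omega)(N_0+N_1)+O(L)\Big(\eta\|z\|_1+\eta^{-1}\sum_e f_e^2/z_e\Big)+O(1+\theta K)B^*.\tag{3}$$

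Since $\tau\omega\le2L$ and $\nu L\le2B^*$,
$$\mathbb EC\le\tau B^*+O(B^*),\qquad\omega\,\mathbb EN_1=O(B^*).$$
By (2) and Lemma 1(a), $\omega\,\mathbb EN_0\le2B^*$. By Lemma 5, the third term of (3) has expectation
$$O(L)\big(\eta\tau\nu+\nu/\eta^2\big)=O(\lambda^{2/3})B^*.$$
Together these give the claimed bound in expectation.

*Derandomization.* Expression (3) is a quadratic polynomial in the selection indicators, plus one product of terms $1-\xi_i$ per terminal. Its conditional expectations can be computed in time polynomial in the number of items. Fix the indicators one at a time without increasing the expectation.

*Removing $P$.* Fix $\kappa$ and $K$. If $n>K(1+\kappa\lambda)$, some agent in an optimal plan visits more than $1+\kappa\lambda$ terminals. Then $\mathrm{OPT}\ge\lambda P$, so $B^*\le(1+1/\lambda)\mathrm{OPT}$. The extra factor is absorbed by the error term.

Otherwise $n$ is bounded by a constant. Enumerate all assignments of terminals to agents and all visiting orders. For each agent, minimize $\theta\cdot\text{fuel}+\text{finishing time}$ by a shortest-path computation. The best resulting plan is optimal if $\theta=0$ and costs at most $K\cdot\mathrm{OPT}$ if $\theta=1$. ∎

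### D. Long periods

When $\kappa$ is large, the legs cannot be enumerated. We generate them approximately with Fact B and use Lemma 3 in a greedy algorithm.

**Theorem 2.** A deterministic polynomial-time algorithm finds a plan of cost $O(\log^2\kappa+\theta K)(\mathrm{OPT}+P)$.

*Proof.* Let $U$ be the set of unvisited terminals. We show how to find a round with
$$\frac{\text{cost}+\omega}{\text{number of terminals of $U$ visited}}\le O(\log\kappa)\frac{B^*}{|U|}.\tag{4}$$

Apply Fact B in the phase graph with $s=\kappa+1$. The reward is the number of terminals of $U$ visited. Do this for every pair of nodes over $U$ and every budget $2^i\omega$ with $i\ge0$. Polynomially many budgets suffice. Each returned walk becomes an arc of an auxiliary digraph, with its reward and with its budget as length.

Cut the round of Lemma 1(a) as in Lemma 2, using only the terminals in $U$ and using $\omega$ in place of $L$. There are at most $2B^*/\omega$ parts. By (1), each serves at most $\kappa+1$ designated visits. Rounding the costs of the parts up to budgets gives a total of at most $4B^*$. The auxiliary digraph thus has a closed walk of length at most $4B^*$ and reward at least $|U|/O(\log\kappa)$.

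Compute a cycle of minimum length-to-reward ratio. For each of its arcs, list the terminals of $U$ in order of first visit and append the endpoint. Apply Lemma 3 to these sequences. Since every budget is at least $\omega$, the resulting rounds have total $\text{cost}+\omega$ at most 19 times the length of the cycle. No round serves a terminal more than twice, so their numbers of distinct terminals in $U$ sum to at least half its reward. The best round satisfies (4).

Take this round and repeat until $|U|\le n/\kappa$. The fractions of the current $U$ removed in the steps sum to at most $\ln\kappa+1$. The chosen rounds therefore have total $\text{cost}+\omega$ equal to $O(\log^2\kappa)B^*$. Add a round of length zero at each remaining terminal, and apply both parts of Lemma 1. ∎

## V. Hardness Results and Discussion

Set cover does not embed directly in a periodic timetable. An agent can wait at a terminal shared by two routes and change from one to the other. We therefore place intersecting sets in different time slots. We then use shifted copies of the instance, so that a good solution can use every slot.

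### A. Slot timetables

A *slot system* consists of:

- a nonempty ground set $U$, a set of *copies*, and $\chi$ ordered slots;
- for each slot $i$ and copy $s$, a family $\mathcal F(i,s)$ of pairwise disjoint subsets of $U$, each of size at most $b$;
- for each slot $i$, an equivalence relation $\sim_i$ on the copies, with all copies equivalent for the first slot.

A *pass* chooses a copy $s_i$ for each slot, with $s_{i-1}\sim_i s_i$, and at most one set from $\mathcal F(i,s_i)$. Let $t^*$ be the least number of passes such that, for every copy, the sets chosen with that copy cover $U$.

**Lemma 6.** Let $D=\chi(2b+3)$ and $P\ge D$. One can construct in polynomial time an RPP-TU instance with unit running times and period $P$ such that
$$(t^*/K-1)P\le\mathrm{OPT}\le(\lceil t^*/K\rceil-1)P+(t^*+1)D .$$
The same holds for closed temporal exploration.

*Proof.* Each copy $s$ has a hub $o_s$ and its own service arc $(u^-,u^+)$ for each $u\in U$. One hub is the depot. A period begins with the $\chi$ slots, each having steps $0,\dots,2b+1$. Arcs are open only as follows.

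At step 0 of slot $i$, the arc $(o_s,o_{s'})$ is open if $s\sim_i s'$. For each nonempty $\{u_1,\dots,u_j\}\in\mathcal F(i,s)$, the successive arcs of
$$o_s,\ u_1^-,\ u_1^+,\ \dots,\ u_j^-,\ u_j^+$$
in copy $s$ are open at steps $1,\dots,2j$. The arc $(u_j^+,o_s)$ is open at step $2b+1$. In the step after the last slot, all arcs between hubs are open.

A pass can be executed from the depot and back within the first $D$ steps of a period. Sharing $t^*$ passes among the agents gives the upper bound. This plan visits every vertex.

Conversely, within a slot an agent changes copy only at step 0, and only as $\sim_i$ allows. The paths of the slot are disjoint apart from their hubs, and no arc at a hub is open in steps $2,\dots,2b$. So all vertices $u^-$ that the agent enters during the slot belong to one offered set. This remains true for undirected edges, since the last step can enter only a hub or a vertex $u^+$. Each agent thus performs at most one pass per period, which gives $K\lceil T/P\rceil\ge t^*$. ∎

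### B. Fixed periods

We use Feige's set cover construction [12] with constant parameters, as Trevisan did for bounded set size [15]. The additional property we need is that each set meets very few others.

**Theorem 3.** Fix $K$ and $\varepsilon>0$. For every sufficiently large fixed $P$, it is NP-hard to approximate periodic RPP-TU with unit running times within $(1-\varepsilon)\ln P$. The same holds for closed temporal exploration.

*Proof.* It suffices to obtain a gap of $(1-O(\varepsilon))\ln P$ for small $\varepsilon$. Set
$$k=\lceil1/\varepsilon\rceil,\qquad m=\lfloor P^{1-\varepsilon}\rfloor,\qquad d=\lfloor(1-\varepsilon)(k-1)\ln m\rfloor .$$
Apply Fact C with the least admissible $r$ for which $k^22^{-c_0r}<\varepsilon/d^2$. Then $R$ is polylogarithmic in $P$.

*The set system.* There are $2^r$ partitions of $\{1,\dots,m\}$, each into $k$ parts, such that no $d$ or fewer parts from distinct partitions cover it. Indeed, for random partitions, a fixed choice of parts misses each point independently with probability at least $(1-1/k)^d\ge m^{\varepsilon-1}$. The union bound $(k2^r+1)^d\exp(-m^\varepsilon)$ is below 1 for large $P$. The partitions have constant size and can be found by enumeration.

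Let $U$ consist of the pairs $(e,y)$, where $e$ is an edge and $1\le y\le m$. For a vertex $x$ in part $j$ of the hypergraph and a label $a$, let $S(x,a)$ contain the pairs with $x\in e$ and $y$ in part $j$ of partition $\pi_{e,x}(a)$. In the YES case, the labelling gives a cover by $kQ$ sets.

Suppose that a cover has at most $(1-\varepsilon)dQ$ sets. By regularity, an edge has on average at most $(1-\varepsilon)d$ chosen labels on its vertices. So at least an $\varepsilon$ fraction of the edges have at most $d$. On each such edge, the partition property forces two labels at different vertices to have the same value. Give each vertex a random one of its chosen labels, if it has any. In expectation, at least an $\varepsilon/d^2$ fraction of the edges then have two agreeing values. Hence no such cover exists in the NO case.

*The timetable.* Each set has size at most $b=Rm$ and meets fewer than $\chi=kR^2$ other sets. Colour the sets with $\mathbb Z_\chi$ so that sets of the same colour are disjoint. Index slots and copies by $\mathbb Z_\chi$, allow all changes of copy, and let $\mathcal F(i,s)$ be the colour class $i+s$.

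One pass can choose a given set in all $\chi$ copies. Conversely, $t$ passes give some copy at most $t$ sets. So $t^*$ equals the minimum size of a cover.

Here $D=o(P)$. For large $P$ and $Q$, Lemma 6 gives
$$\mathrm{OPT}\le(1+\varepsilon)kQP/K\ \text{ (YES)},\qquad \mathrm{OPT}\ge(1-2\varepsilon)dQP/K\ \text{ (NO)}.$$
The ratio is $(1-O(\varepsilon))\ln P$. ∎

### C. Long periods

The next set system adapts the recursive construction of Halperin and Krauthgamer for Group Steiner Tree [16]. The shifts are now applied at every level of the recursion.

**Theorem 4.** Fix $K$ and $\varepsilon>0$. Unless NP has bounded-error randomized quasi-polynomial algorithms, no polynomial-time algorithm always finds a plan of cost at most $(\ln P)^{2-\varepsilon}(\mathrm{OPT}+P)$. This holds with unit running times, and also for closed temporal exploration.

For a SAT instance of size $n_0$, put $h=\lceil(\ln n_0)^{4/\varepsilon}\rceil$. Apply Fact C with $k=2$ and $r=O(\log h)$, so that the fraction in the NO case is at most $h^{-12}$. Let $X$ be the vertex set, and identify the labels with $\mathbb Z_R$. Consider the words of length at most $h$ over $X\times\mathbb Z_R$. Words of length $h$ are *leaves*.

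A *random element* is generated as follows. Choose independent uniform edges $e_1,\dots,e_h$. For every word $v$ of length $j<h$ and every value, choose independently and uniformly one endpoint of $e_{j+1}$ to *own* that value at $v$.

The empty word is *alive*. A child $v(x,a)$ of an alive word $v$ of length $j$ is alive if $x\in e_{j+1}$ and $x$ owns $\pi_{e_{j+1},x}(a)$ at $v$. The element belongs to the set $S_v$ of each alive leaf $v$.

The *mass* of a set $Y$ of words is $\sum|X|^{-|v|}$, summed over its nonempty words.

**Lemma 7.** In the NO case, let $Y$ be prefix-closed with mass at most $h^3$. With probability at least $p=\exp(-O(h\ln^2h))$, no leaf in $Y$ is alive.

*Proof of Theorem 4.* Let $N$ be the number of words, and let $U$ consist of $\lceil(N+2)/p\rceil$ independent random elements. In the NO case, take a union bound over at most $2^N$ sets $Y$. With probability at least $1-e^{-2}$, no prefix-closed $Y$ of mass at most $h^3$ has leaves whose sets cover $U$.

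The slots are the leaves in lexicographic order, and the copies are the vectors $s\in\mathbb Z_R^h$. For a slot $i=((x_1,i_1),\dots,(x_h,i_h))$, write $i+s$ for the leaf with letters $(x_j,i_j+s_j)$. Put $\mathcal F(i,s)=\{S_{i+s}\}$. If slot $i$ and its predecessor have a longest common prefix of length $j$, let $\sim_i$ mean agreement in the first $j$ coordinates. If the sets do not cover $U$ at all, the reduction answers NO.

*YES case.* Let $a^*$ be a labelling that satisfies every edge. Each alive word of length less than $h$ has an alive child with last letter of the form $(x,a^*(x))$. So the leaves made of such letters cover $U$. In slot $i$, choose the copy with $s_j=a^*(x_j)-i_j$. This is a valid pass, and it takes each of these leaves in every copy. Hence $t^*=1$.

*NO case.* Consider $t$ passes. Let $Y_s$ contain all prefixes of the leaves taken with copy $s$. In one pass, the first $j$ coordinates of the copy are constant on the slots with a given prefix of length $j$. These slots therefore contribute one word of length $j$ to at most $R^{h-j}$ of the sets $Y_s$. Thus
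$$\sum_s\operatorname{mass}(Y_s)\le\sum_{j=1}^h t\,(|X|R)^jR^{h-j}|X|^{-j}=thR^h .$$
Some $Y_s$ has mass at most $th$, so $t^*>h^2$.

Apply Lemma 6 with $b=|U|$ and $P=D$. The YES case has $\mathrm{OPT}\le2P$, and the NO case has $\mathrm{OPT}\ge(h^2/K-1)P$. The construction takes quasi-polynomial time, and
$$\ln P=O(h\ln^2n_0)=O(h^{1+\varepsilon/2}).$$
Therefore $(\ln P)^{2-\varepsilon}=o(h^2)$, and the supposed algorithm distinguishes the two cases. ∎

### D. Discussion

For a fixed fleet, the results are as follows.

| Period | Benchmark | Achievable ratio | Hard ratio |
|---|---|---|---|
| Fixed | OPT | $\ln P+O(\ln^{2/3}P)$ | $(1-\varepsilon)\ln P$ |
| Part of the input | $\mathrm{OPT}+P$ | $O(\log^2P)$ | $\ln^{2-\varepsilon}P$ |

The term $P$ in the second benchmark costs only a factor 2 whenever inspection takes at least one period. It cannot be dropped in general. Taking $P=D^2$ in the proof of Theorem 4 leaves $\mathrm{OPT}\le2\sqrt P$ in the YES case, while $\mathrm{OPT}\ge P$ in the NO case.

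The algorithms use only the phase graph and the lower bound on service times. They therefore also apply to periodic time-dependent running times, as in road networks, provided that waiting is allowed. These are worst-case complexity results. In particular, enumerating all legs would be impractical for the timetable in [1].

## VI. Conclusion

With a fixed period and fleet, the best polynomial-time ratio for RPP-TU is $(1+o(1))\ln P$ unless $\mathsf P=\mathsf{NP}$. This is the threshold of set cover with sets of size $P$, so routing and synchronization with the trains affect only the lower-order terms. When the period is part of the input, the correct exponent of $\log P$ is 2.

Two questions remain open. One is whether the term $O(K)$ is needed for the fuel objective with large fleets. The other is whether the upper bounds extend to agents that need not return to the depot.

## Appendix: Proofs of the Lemmas

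### Proof of Lemma 3

Draw the hops as consecutive arcs of a circle, and label each point between hops by its terminal. An interval of hops without a link has distinct labels at all its points, including both ends.

While some face of the disc has two hops with the same tail label, join their starting points by a chord. This splits the face into two faces, each containing a hop, so the process ends. Chords join equal labels, so the hops around each face form a closed sequence. At the end, all these sequences are simple.

The faces and chords are the nodes and edges of a tree. A leaf face is bounded by one chord and one interval with equal labels at its ends, so it contains a link. There are thus at most $N$ leaves, and at most $N$ faces of degree at least 3.

Call a face *special* if it contains a link or has degree at least 3. At most $2N$ faces are special, and all others have degree 2. Suppressing the others leaves a tree with fewer than $2N$ edges. Hence fewer than $4N$ chords border a special face. Keep these chords and erase the rest.

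Each resulting region is either a special face or the union of a maximal path of other faces. A region of the second kind has exactly two chords and no link. Its hops form exactly two intervals, because a single interval would have equal labels at its ends.

Cut the circle at the ends of the kept chords and at the starts of the legs. This creates at most $9N$ pieces, each lying on one region. The special faces give simple closed sequences. For any other region, no cut falls in the interior of its two intervals: no kept chord ends there, and every leg starts at the head of a link. That region therefore gives a shuttle. ∎

### Proof of Lemma 4

Write $y_v$ for the weight of list $v$. We settle the lists in stages $j=0,1,\dots$. At the start of stage $j$, the unsettled lists have weight at most $\mu_j=\mu/4^j$. Put $\eta_j=\eta/2^{j+1}$. If $\mu_j\le\eta_j$, settle all remaining lists and stop. Otherwise put $k=\mu_j/\eta_j$.

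For a vector $p\ge0$ on the terminals, let $p_v(q)$ be its sum over the entries of $v$ up to and including $q$. We claim that some $p$ with total sum $k$ satisfies
$$\sum_{\text{unsettled }v\ni q}y_v\,(1-p_v(q))^+\le\eta_j/2\qquad\text{for every }q.\tag{5}$$

The left sides are convex in $p$. By the minimax theorem, it suffices to satisfy their average under each probability distribution $\rho$ on the terminals. Take $p=k\rho$. For every list $v$, a right-endpoint Riemann sum gives
$$\sum_{q\in v}\rho_q(1-p_v(q))^+\le\int_0^\infty(1-ks)^+\,ds=\frac1{2k}.$$
Summing with weights $y_v$ proves the claim. A vector satisfying (5) is found by linear programming.

Settle every list whose entries have $p$-sum less than $1/2$. The *head* of any other list is its shortest prefix with $p$-sum at least $1/2$. While the unsettled weight exceeds $\mu_j/4$, averaging with respect to $p$ gives a terminal lying in the heads of unsettled lists of weight more than $\mu_j/(8k)$. Add it to $J$ and settle those lists.

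At most $8k$ terminals are added in this stage. Hence
$$|J|\le\sum_j8\mu_j/\eta_j\le32\mu/\eta .$$

If $q$ is exposed in a list settled in this stage, then $p_v(q)<1/2$. By (5), such lists have weight at most $\eta_j$. The same bound is immediate for the final stage. Finally, $\sum_j\eta_j\le\eta$. ∎

### Proof of Lemma 5

We route the imbalance as an electrical flow. Let $M$ be the incidence matrix, let $Z=\operatorname{diag}(z)$, and let $\Lambda=MZM^{\mathsf T}$ have pseudoinverse $\Lambda^+$. Set
$$f=-ZM^{\mathsf T}\Lambda^+M\xi .$$
The matrices $M$ and $\Lambda$ have the same range, so $Mf=-M\xi$. Also,
$$\sum_ef_e^2/z_e=(M\xi)^{\mathsf T}\Lambda^+(M\xi).$$

The vector $M\xi$ has mean $Mz=0$ and covariance $M\operatorname{diag}(z_e(1-z_e))M^{\mathsf T}\preceq\Lambda$. The expectation of the last display is therefore at most $\operatorname{tr}(\Lambda^+\Lambda)\le|J|$. This is the trace identity behind Foster's theorem on effective resistances.

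Minimizing $\|f'\|_1$ subject to $Mf'=-M\xi$ is a minimum-cost flow problem with integer demands, so it has an integer optimum. Both $f$ and $-\xi$ are feasible for it. ∎

### Proof of Lemma 7

Assume that $Y$ is nonempty and $h$ is large. All words below belong to $Y$.

For $v$ of length $j<h$, call a child $v(x,a)$ *relevant* if $x\in e_{j+1}$. By regularity, each child is relevant with probability $2/|X|$. Call $v$ *matched* if two relevant children at different endpoints have the same value. Let $\beta_v$ be the probability of this event.

*Few words are matched.* Suppose that $v$ has $m_v|X|$ children. By Markov's inequality, more than $h^4$ are relevant with probability at most $2m_v/h^4$.

Give each vertex $x$ a random label $a$ with $v(x,a)\in Y$, if one exists. An edge that makes $v$ matched with at most $h^4$ relevant children is then satisfied with probability at least $h^{-8}$. In the NO case, such edges form a fraction at most $h^{-4}$. Thus $\beta_v\le(2m_v+1)/h^4$, and
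$$\sum_{|v|<h}|X|^{-|v|}\beta_v\le(3h^3+1)/h^4\le4/h.\tag{6}$$

*A recursion.* Fix the edges. Let $e^{-g_v}$ be the probability, over the owners, that no leaf of $Y$ below $v$ is alive when $v$ is declared alive. For leaves, $g_v=\infty$. The quantity $g_v$ depends only on $e_{|v|+1},\dots,e_h$. Define
$$\phi(g)=-\ln\frac{1+e^{-g}}2=\frac g2-\ln\cosh\frac g2,\qquad\phi(\infty)=\ln2 .$$
This function is concave with $\phi(0)=0$, and hence subadditive.

If $v$ is unmatched, group its relevant children by value. The groups are alive independently, each with probability $1/2$, and different subtrees use independent owners. Therefore
$$g_v=\sum_{\text{groups}}\phi\Big(\sum_{u\text{ in the group}}g_u\Big)\le\sum_{u\text{ relevant}}\phi(g_u).\tag{7}$$

For $0<\gamma\le1/2$ we have
$$\phi(g)\le\tfrac12(1-\gamma)\min\{g,4\}+\gamma^2.\tag{8}$$
For $g\ge4$, this follows from $\phi\le\ln2$. For $g\le4$, put $s=g/2$ and use $\ln\cosh s\ge s^2/4\ge\gamma s-\gamma^2$.

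Let $\psi_v=\mathbb E\,\phi(g_v)$, averaged over the edges. Whether a child $u$ is relevant is independent of $g_u$. Apply (8), bounding $\min\{g_v,4\}$ by 4 when $v$ is matched and by (7) otherwise. This gives
$$\psi_v\le\frac{1-\gamma}{|X|}\sum_{u\text{ child of }v}\psi_u+2\beta_v+\gamma^2 .$$

Put $\Psi_j=|X|^{-j}\sum_{|v|=j}\psi_v$, so that $\Psi_h\le h^3$. Iterate the last inequality, using (6) and the mass bound. With $\gamma=3\ln h/(h-1)$,
$$\Psi_1\le(1-\gamma)^{h-1}h^3+8/h+\gamma^2h^3=O(h\ln^2h).$$

By (6), the empty word is unmatched with probability at least $3/4$. At the empty word, the right side of (7) has mean $2\Psi_1$, so it is at most $8\Psi_1$ with probability at least $3/4$. Both events hold with probability at least $1/2$. Hence no leaf of $Y$ is alive with probability at least $\tfrac12e^{-8\Psi_1}=\exp(-O(h\ln^2h))$. ∎
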